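# Reweighting samples in an arbitrary metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights that bring an i.i.d. sample of size $N$ closest to its law in Wasserstein distance are the masses of the Voronoi cells. For a Gaussian law on the line, Rousset, Xu and Zitt showed that the expected sum of their squares is at most $6/N$, and that they can be used to reduce the variance of Monte Carlo estimators. Both properties break down in high dimension. We ask how much distance must be given up to restore them in every metric space, and show that the answer is exactly a factor $2$. At this price, explicit nonnegative weights satisfy the same bound $6/N$, have no bias, and integrate Lipschitz functions faster than Monte Carlo, with universal constants. Below the factor $2$, the effective sample size may stay bounded as $N$ grows.

*2020 Mathematics Subject Classification.* 65C05, 60D05, 62G05.
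*Key words and phrases.* Variance reduction, optimal transport, nearest neighbours, effective sample size.

## 1. Introduction

**1.1. The framework.** Let $X$ be a random variable with known law $\mu$ on a Polish metric space $(E,\rho)$, and let $Y$ be another random variable. We wish to estimate $\mathbb E[\phi(X,Y)]$ from $N$ independent copies $(X_n,Y_n)$ of $(X,Y)$. By *weights* we mean nonnegative functions $w_1,\dots,w_N$ of $\mathbf X=(X_1,\dots,X_N)$ that sum to one. They define an estimator and a random measure,
$$\Phi=\sum_n w_n\,\phi(X_n,Y_n),\qquad \eta=\sum_n w_n\,\delta_{X_n}.$$
For square integrable $\phi(X,Y)$, let $M_\phi(X)$ and $V_\phi(X)$ be its conditional mean and variance given $X$. As observed in [RXZ, Section 1.2], the mean square error is
$$\mathrm{MSE}(\Phi)=\mathbb E\Big[\sum_n w_n^2V_\phi(X_n)\Big]+\mathbb E\big[(\eta(M_\phi)-\mu(M_\phi))^2\big].\tag{1}$$

The Wasserstein method of Rousset, Xu and Zitt [RXZ] chooses the weights that minimize $\mathcal W_p(\eta,\mu)$. For every $p\ge1$, the minimum is attained by giving each point the $\mu$-mass of its Voronoi cell. If $X_0\sim\mu$ is independent of the sample, the optimal cost is therefore
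$$\mathcal R_p(N):=\mathbb E\Big[\min_w\mathcal W_p(\eta,\mu)^p\Big]=\mathbb E\Big[\min_{1\le n\le N}\rho(X_0,X_n)^p\Big].$$
When $\mu$ is the standard Gaussian law on $\mathbb R$, these weights control both terms of (1). They satisfy $\mathbb E[\sum_n w_n^2]\le 6/N$, and the second term is $o(1/N)$ for Lipschitz $M_\phi$ [RXZ, Theorem 1.15 and Corollary 1.16].

**1.2. The question.** Neither fact is forced by the minimization. In high dimension, a few sample points may be the nearest neighbours of most of the space [NR85, RNI10], which inflates $\sum_n w_n^2$. Moreover, in $\mathbb R^d$ the bias of nearest neighbour weights is typically of order $N^{-2/d}$, even for smooth functions [AI06]. For $d\ge5$ this exceeds the error of the naïve estimator.

Let us then allow weights that are optimal only up to a factor $c$:
$$\mathbb E[\mathcal W_p(\eta,\mu)^p]\le c^p\,\mathcal R_p(N).\tag{2}$$
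*Is there a constant $c$ for which both terms of (1) can be controlled in every metric space? If so, what is the smallest one?*

**1.3. The star weights.** Add $X_0$ to the sample. Go through the $N+1$ points in decreasing order of the distance to their nearest neighbour. Whenever the current point is not yet linked to any other, link it to its nearest neighbour. The links form disjoint stars. On a star with centre $v$ and leaves $c_1,\dots,c_k$, listed from farthest to nearest, define the cycle
$$v\to c_1\to c_2\to\dots\to c_k\to v.\tag{3}$$
These cycles make up a permutation $\sigma$ of $\{0,\dots,N\}$ without fixed points. Ties are broken at random, as specified in Section 4.

**Definition 1.1.** The *star weights* are $w_n(\mathbf X)=\mathbb P[\sigma(0)=n\mid\mathbf X]$.

Replacing $\sigma(0)$ by the index of the nearest neighbour of $X_0$ would give back the Voronoi weights.

**1.4. Theoretical results.**

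**Theorem 1.2** (The star weights). *For every $(E,\rho,\mu)$ and every $N\ge1$, the star weights have the following properties.*

(i) *For all $p\ge1$, $\ \mathbb E[\mathcal W_p(\eta,\mu)^p]\le 2^p\,\mathcal R_p(N)$.*

(ii) $\mathbb E\big[\sum_n w_n^2\big]\le 6/N$.

(iii) *$\mathbb E[\Phi]=\mathbb E[\phi(X,Y)]$ for all integrable $\phi$.*

(iv) *For every $\mu$-integrable Lipschitz function $f$,*
$$\mathbb E\big[(\eta(f)-\mu(f))^2\big]\le \frac{504}{N}\,\|f\|_{\rm Lip}^2\,\mathcal R_2(\lceil N/2\rceil).$$

(v) *If $\phi$ takes its values in an interval of length $\omega$, then $\mathrm{MSE}(\Phi)\le5\omega^2/N$.*

If $\mu$ has a second moment, then $\mathcal R_2(N)\to0$ by dominated convergence. Inserting (ii) and (iv) in (1) extends Corollary 1.16 of [RXZ] to all such laws, with the same constant $6$.

**Corollary 1.3.** *If $\mu$ has a second moment, $M_\phi$ is $L_\phi$-Lipschitz and $V_\phi\le v_\phi$, then*
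$$\mathrm{MSE}(\Phi)\le\frac{6v_\phi+504\,L_\phi^2\,\mathcal R_2(\lceil N/2\rceil)}{N}=\frac{6v_\phi}{N}+L_\phi^2\,o(1/N).$$

**Remark 1.4** (On rates). We have $\mathcal R_2(N)=O(N^{-2/d})$ for the uniform law on $[0,1]^d$ [LPSZ25, Lemma 3], and for the standard Gaussian law on $\mathbb R^d$ when $d\ge3$ [RT20, Theorem 3.8 and Lemma 3.12]. The bound (iv) is then $O(N^{-1-2/d})$. On the cube, no randomized method does better on Lipschitz functions [Bak59]. The weights do not change when $\rho$ is replaced by $\rho^\alpha$ with $0<\alpha<1$, so (iv) covers Hölder functions as well.

With any smaller factor in (i), each of the other four properties becomes impossible.

**Theorem 1.5** (Optimality of the factor 2). *Let $p\ge1$ and $1\le c<2$. There is $\kappa>0$ with the following property. For all large $N$, there are a law $\mu$ on a finite metric space of diameter $2$, and a $1$-Lipschitz function $f$ with values in $\{0,1\}$, such that all weights satisfying (2) have*
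$$\mathbb E\Big[\sum_n w_n^2\Big]\ge\kappa\qquad\text{and}\qquad\mathbb E[\eta(f)]-\mu(f)\ge\kappa .$$

Thus the effective sample size $1/\mathbb E[\sum_n w_n^2]$ that can be guaranteed jumps from $O(1)$ to at least $N/6$ at $c=2$.

As in [RXZ], Corollary 1.3 improves on naïve Monte Carlo only if the conditional variance is small enough. Subsampling removes this restriction. For $m\le N$, compute the star weights of each subsample of size $m$, giving weight zero to the other points. Let $w^{(m)}$ be their average over all subsamples, and let $\eta^{(m)}$ and $\Phi^{(m)}$ be the associated measure and estimator.

**Theorem 1.6** (The subsampled weights). *The estimator $\Phi^{(m)}$ is unbiased, and*
$$\mathbb E[\mathcal W_p(\eta^{(m)},\mu)^p]\le2^p\mathcal R_p(m),\qquad N\,\mathbb E\Big[\sum_n (w_n^{(m)})^2\Big]\le1+\frac{5m}N .$$
*Under the assumptions of Corollary 1.3,*
$$N\,\mathrm{MSE}(\Phi^{(m)})\le\mathbb E[V_\phi(X)]+\frac{5m}{N}v_\phi+504\,L_\phi^2\,\mathcal R_2(\lceil m/2\rceil).\tag{4}$$
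*For every $\mu$ and every square integrable $\phi$, if $m\to\infty$ and $m^2/N\to0$, then*
$$N\,\mathrm{MSE}(\Phi^{(m)})\to\mathbb E[V_\phi(X)],\qquad \sqrt N\big(\Phi^{(m)}-\mathbb E[\phi(X,Y)]\big)\xrightarrow{(d)}\mathcal N\big(0,\mathbb E[V_\phi(X)]\big).$$
*For bounded $\phi$, it is enough that $m\to\infty$ and $m/N\to0$.*

The limit $\mathbb E[V_\phi(X)]$ is the variance obtained with the ideal control variate $M_\phi$. Here a single probability vector reaches it for all $\phi$.

**Remark 1.7** (On computation). It suffices to be able to simulate $X$ and evaluate $\rho$. One may draw $B$ independent copies of $\sigma(0)$ given the sample, and use their frequencies as weights. This preserves unbiasedness, adds at most $\mathrm{Var}(\phi(X,Y))/B$ to the mean square error, and needs no further evaluation of $\phi$.

**1.5. Conclusion.** The guarantees of the one-dimensional Wasserstein method hold in any metric space once the transport distance is allowed to double, and this loss cannot be reduced. We do not claim that the constants $6$ and $504$ are sharp. For Euclidean spaces of unrestricted dimension, our results only place the best factor between $\sqrt2$ and $2$ (Remark 6.1).

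**1.6. Outline of the paper.** Section 2 discusses related methods. Section 3 contains the main argument, a deterministic study of how $\sigma$ reacts to the removal of one point. Theorems 1.2, 1.6 and 1.5 are proved in Sections 4, 5 and 6 respectively.

## 2. Comparison with earlier methods

**2.1. Comparison to Voronoi weights and matching.** Wasserstein-optimal weights in $\mathbb R^d$ are studied in [RT20], and the asymptotic law of a Voronoi mass in fixed dimension in [DGLW17]. The bias of the corresponding matching estimators is analysed in [AI06, VTY25]. Holzmann and Meister [HM24] correct it by local polynomial fits, and reach the parametric rate under smoothness of order $d/2$. The works on matching allow the sample and the target to have different laws, whereas our argument needs the laws to be equal. For uniform samples, Guo and Eisemann [GE19] remove the bias by rescaling each Voronoi volume, so that the weights need not sum to one.

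**2.2. Comparison to control variates.** The closest result to Theorem 1.2 concerns the *control neighbors* of Leluc, Portier, Segers and Zhuman [LPSZ25]; see also [BCLY23]. Their leave-one-out estimator is unbiased, and has mean square error $O(N^{-1-2/d})$ on Lipschitz functions. Its weights may be negative, so it does not define a probability measure. Their theorem assumes a bounded space in which $C_0r^d\le\mu(B(x,r))\le C_1r^d$, and its constant depends on $C_1/C_0$. Theorem 1.2 gives the same rate with nonnegative weights and a nearly optimal transport cost, through inequalities that need no regularity of $\mu$.

The limiting variance in Theorem 1.6 is the familiar efficiency bound, which slowly refined post-stratification or regression adjustment can also reach (see [ZBC19] for the latter). The contribution of that theorem is to combine it with positivity, exact unbiasedness and the universal finite-sample bound (4).

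**2.3. Borrowed ideas.** Covers by stars or small blocks are standard in matching and experimental design [Ros91, HSS16]. Pruning the nearest neighbour graph is a known way to build an edge cover [FPK18], and (3) is the usual tour around a doubled tree. The use of a bijection to preserve a law has a counterpart in Palm theory [HL05]. Exchanging two points to bound a variance goes back at least to Rogers and Wagner [RW78], who treat local rules. Our permutation is not local, and Section 3 deals with this difficulty. Subsampling of nearest neighbour rules is studied in [HS05].

## 3. The star permutation

**3.1. Definition and cost.** Let $S$ be a finite set with at least two elements, endowed with a pseudometric $\rho$. The length of a pair $g=\{x,y\}$ is $|g|=\rho(x,y)$. Fix a strict total order $\prec$ on pairs such that $g\prec g'$ implies $|g|\le|g'|$. The words *smaller* and *larger* refer to this order. Let $e_S(x)$ be the smallest pair containing $x$, and put $r_S(x)=|e_S(x)|$.

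**Definition 3.1.** Scan the pairs from largest to smallest. Keep $g$ if $g=e_S(x)$ for a point $x$ that lies in no pair kept earlier, and call every such $x$ *free*. The kept pairs are called *edges*, and their set is denoted by $F_S$.

The definition gives three facts.

(a) Every point lies on an edge.

(b) Every edge equals $e_S(x)$ for some free $x$.

(c) A point $x$ is free if and only if it lies on no edge larger than $e_S(x)$. In that case $e_S(x)$ is its only edge.

Every edge thus has an endpoint of degree one, so the components of $F_S$ are stars. Each star can be written with a centre $v$ and free leaves $c_1,\dots,c_k$, where the edges $\{v,c_i\}=e_S(c_i)$ decrease with $i$. Let $\sigma_S$ be the permutation whose cycles are given by (3).

Equivalently, put a token at $x$, scan the edges from largest to smallest, and let the token cross each edge that contains its current position. The token moves at most twice and ends at $\sigma_S(x)$.

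**Lemma 3.2.** *For $p\ge1$, $\ \sum_x\rho(x,\sigma_S(x))^p\le2^p\sum_x r_S(x)^p$.*

*Proof.* Put $r_i=r_S(c_i)$. The cycle (3) contributes at most $r_1^p+\sum_{i<k}(r_i+r_{i+1})^p+r_k^p$, which is at most $2^p\sum_i r_i^p$ by convexity. ∎

**3.2. Removing one point.** Assume now that $\#S\ge3$. We drop the index $S$, and "free" means free in $S$ unless stated otherwise. Let $F^b$ and $\sigma^b$ be the forest and the permutation built on $S\setminus\{b\}$ with the same order. Let $e'(x)$ be the second smallest pair containing $x$, and set
$$s(x)=|e'(x)|,\qquad A=\sum_x s(x)^2,\qquad \delta_b(a)=\rho(\sigma(a),\sigma^b(a))\quad(a\ne b).$$
We say that $b$ *moves* $a$ if $\sigma^b(a)\ne\sigma(a)$.

**Proposition 3.3.** *Consider the ordered pairs $(a,b)$ of distinct points of $S$.*

1. *At most $4\,\#S$ of them are such that $a$ and $b$ move each other.*
2. *At most $6\,\#S$ of them satisfy $\sigma^b(a)=\sigma^a(b)$.*
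3. $\sum_{a\ne b}\delta_b(a)\,\delta_a(b)\le248\,A$.

3.2.1. *Strategy of proof.* One point may move almost all the others. For instance, in $S=\{1,2,4,\dots,2^j\}$, removing the last point shifts every star. However, changes only propagate from larger edges to smaller ones. We rank each point by the largest edge that its removal modifies, and show that on average a point moves at most two points of higher rank.

We use the following notation.

- $k_b$ is the degree of $b$ in $F$.
- $H_b=F\triangle F^b$ is the set of modified edges. It contains the $k_b$ edges at $b$.
- $\theta_b$ is the largest edge of $H_b$.
- The point $b$ *detaches* a point $a\ne b$ if no edge of $F\cap F^b$ contains $a$.

3.2.2. *The largest modified edge.*

**Lemma 3.4.** *To each $g\in H_b$ with $b\notin g$ one can assign an endpoint $x$, its* owner, *which is free in the forest containing $g$ and is detached by $b$. Distinct edges have distinct owners. Moreover, at least one of the following holds:*

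- *$x$ lies on an edge of $H_b$ larger than $g$;*
- *$x$ is free in $S$, $e(x)=\{x,b\}$ and $g=e'(x)$.*

*Proof.* The edge $g$ belongs to exactly one of $F$ and $F^b$. By (b), we may choose $x\in g$ free in that forest. By (c), $g$ is the only edge at $x$ in that forest, so $x$ is detached. If $x$ owned an edge in each forest, these edges would be $e(x)$ and $e_{S\setminus\{b\}}(x)$. They would be equal, since the first avoids $b$, and this is impossible in $H_b$.

Let $g'\in H_b$ be the largest edge at $x$ in the other forest, and suppose that $g'\prec g$. Then $g\ne e(x)$, so $g=e_{S\setminus\{b\}}(x)$ and $g'=\{x,b\}$. Hence $g'=e(x)$ and $g=e'(x)$, and $x$ is free in $S$ by (c). ∎

**Lemma 3.5.** *Every point $b$ is of one of two types.*

- *Type I: $b$ is free and $\theta_b=e(b)\in F$.*
- *Type II: there is a free point $x_b$ with $e(x_b)=\{x_b,b\}$ and $\theta_b=e'(x_b)\notin F$.*

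*Proof.* If $b\notin\theta_b$, the second alternative of Lemma 3.4 holds for $g=\theta_b$, and $b$ is of type II. Otherwise $\theta_b=\{b,x\}\in F$. If $x$ were free, then $\theta_b=e(x)$, and any edge of $F^b$ at $x$ would be a larger element of $H_b$. So $x$ is not free, and (b) shows that $b$ is of type I. ∎

We fix one $x_b$ for each point of type II. The map $b\mapsto x_b$ is injective, since $b$ is the nearest neighbour of $x_b$. Therefore
$$\sum_{b\text{ of type I}}|\theta_b|^2\le A,\qquad\sum_{b\text{ of type II}}|\theta_b|^2\le A.\tag{5}$$

**Lemma 3.6.** *If $\theta_a\succeq\theta_b$ and $b$ detaches $a$, then $a$ is of type II, and either $b=x_a$ or $\theta_a=\theta_b$.*

*Proof.* If $a$ were of type I, any edge of $F^b$ at $a$ would belong to $H_b$ and be larger than $e(a)=\theta_a$. This contradicts $\theta_a\succeq\theta_b$, so $a$ is of type II.

Suppose that $b\neq x_a$, and let $g$ be an edge of $F^b$ at $x_a$. The only edge of $F$ at $x_a$ is $e(x_a)=\{x_a,a\}$, and it is not in $F^b$ because $a$ is detached. Hence $g\in H_b$, and $\theta_b\succeq g\succeq e'(x_a)=\theta_a$. ∎

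3.2.3. *Points that are moved but not detached.* An *end* of $b$ is a couple $(v,g)$, where $g\in H_b$ and $v\ne b$ is an endpoint of $g$ that $b$ does not detach.

**Lemma 3.7.** *For every $b$,*
$$\#\{\text{ends of }b\}+\#\{a:\ b\text{ detaches }a,\ k_a\ge2\}\le k_b.\tag{6}$$
*If $k_b\ge2$, then moreover*
$$\sum_{(v,g)\text{ end of }b}|g|^2\le\sum_{x:\{x,b\}\in F}s(x)^2.\tag{7}$$

*Proof.* Let $D$ be the set of points detached by $b$. Lemma 3.4 gives $\#H_b\le k_b+\#D$. By (a), each $a\in D$ lies on at least $k_a+1$ edges of $H_b$. Counting the endpoints of the edges of $H_b$ gives
$$k_b+\#\{\text{ends of }b\}+\sum_{a\in D}(k_a+1)\le2\,\#H_b\le2k_b+2\,\#D,$$
which implies (6).

Now let $k_b\ge2$. The neighbours of $b$ in $F$ are free, hence detached, so no end lies on an edge containing $b$. For $t>0$, let $G_t$ be the set of edges of $H_b$ that avoid $b$ and have length at least $t$. Let $x$ be the owner of some $g\in G_t$.

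If $\{x,b\}\notin F$, then $x$ lies on a second edge of $G_t$, by Lemma 3.4. If $\{x,b\}\in F$, then $g\in F^b$, so $g=e_{S\setminus\{b\}}(x)=e'(x)$ and $s(x)\ge t$. Counting the endpoints of the edges of $G_t$ gives
$$\#\{\text{ends }(v,g)\text{ with }|g|\ge t\}+2\,\#G_t-\#\{x:\{x,b\}\in F,\ s(x)\ge t\}\le2\,\#G_t .$$
Cancelling $2\,\#G_t$ and integrating against $2t\,dt$ yields (7). ∎

**Lemma 3.8.** *There is an injection from the set of points moved but not detached by $b$ into the set of ends of $b$. It can be chosen so that the end $(v,g)$ assigned to a point $a$ with $k_a\ge2$ satisfies $|\theta_a|\le2|g|$.*

*Proof.* Let $a$ be such a point, and let $K$ be its component in $F\cap F^b$, a star with at least one edge. In each of $F$ and $F^b$, the star of $a$ consists of $K$ and possibly some further leaves, attached by edges of $H_b$ to a single point $v$ of $K$. Its cycle is obtained by inserting these leaves into the cycle of $K$.

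Since $b$ moves $a$, in at least one of the two forests the successor $y$ of $a$ is an inserted leaf. Choose such a forest, taking $F$ if possible, and assign to $a$ the end $(v,g)$ with $g=\{v,y\}$. This end determines the forest and the point $y$, hence also the predecessor $a$ of $y$. So the assignment is injective.

Let $k_a\ge2$ and $c=\sigma(a)$, so that $\{a,c\}=e(c)$ is the largest edge of $F$ at $a$. We claim that $g\succeq\{a,c\}$. If $c\notin K$, then $g=\{a,c\}$. If $c\in K$, the chosen forest is $F^b$, and $v\in\{a,c\}$ because every edge of a star contains its centre. When $v=a$, the point $y$ is the first leaf of $a$ in $F^b$, so $g\succ\{a,c\}$. When $v=c$, the pair $g$ contains $c$, so $g\succeq e(c)$. This proves the claim.

Finally, $a$ is not free, so it is of type II. If $x$ is a leaf of $a$ other than $x_a$, then
$$|\theta_a|=s(x_a)\le\rho(x_a,x)\le2\rho(a,c)\le2|g|.\qquad ∎$$

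3.2.4. *End of the proof of Proposition 3.3.* Choose a strict total order $\rhd$ on $S$ such that $a\rhd b$ implies $\theta_a\succeq\theta_b$. Set
$$\mathcal P=\{(a,b):a\rhd b,\ b\text{ moves }a\},\qquad\mathcal P_0=\{(a,b)\in\mathcal P:\ b\text{ detaches }a\}.$$

*Step 1: the size of $\mathcal P$.* By Lemma 3.8 and (6),
$$\#(\mathcal P\setminus\mathcal P_0)\le\sum_bk_b=2\,\#F.$$
By Lemmas 3.5 and 3.6, the elements of $\mathcal P_0$ are of two kinds: pairs $(a,x_a)$, and pairs of points of type II with the same $\theta$.

A point of type II has a free neighbour, so in a star with at least two edges only the centre can be of type II. Each star thus contains at most one pair of the first kind, and at most two points of type II. Moreover, a point $a$ of type II is the nearest neighbour of an endpoint of $\theta_a$. So no three such points share the same $\theta$, and the pairs of the second kind are disjoint.

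There are $\#S-\#F$ stars, whence $\#\mathcal P_0\le2(\#S-\#F)$. Altogether
$$\#\mathcal P\le2\,\#S,$$
which proves item 1.

*Step 2: collisions.* Suppose that $a\rhd b$ and $\sigma^b(a)=\sigma^a(b)$. If $(a,b)\notin\mathcal P$, then $\sigma^a(b)=\sigma(a)$. Since $\sigma^a$ is injective, this determines $b$ from $a$. There are therefore at most $\#\mathcal P+\#S\le3\,\#S$ such pairs with $a\rhd b$, which proves item 2.

*Step 3: two bounds on displacements.* Start a token at $a$ in each of $F$ and $F^b$. The two tokens stay together while edges larger than $\theta_b$ are scanned, and afterwards each moves at most twice. Hence
$$\delta_b(a)\le4|\theta_b|.\tag{8}$$

Next, let $\lambda(a)$ be the maximum of $2s(a)$ and of all $s(x)$ such that $\{x,a\}\in\{e(x),e'(x)\}$. In either forest, a leaf $a$ is sent at distance at most $2s(a)$, and a centre $a$ is sent to one of these points $x$. Each $x$ occurs for two values of $a$. Therefore
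$$\delta_b(a)\le2\lambda(a),\qquad\sum_a\lambda(a)^2\le4A+2A=6A.\tag{9}$$

*Step 4: summation.* The sum in item 3 is twice the sum of $\delta_b(a)\delta_a(b)$ over the pairs $(a,b)\in\mathcal P$ such that $a$ also moves $b$. We split these pairs into three classes.

First let $(a,b)\in\mathcal P_0$. Then $a$ is of type II, and by Step 1 it occurs as the first point of at most two such pairs. By (8), each term is at most $16|\theta_a|^2$. By (5), this class contributes at most $32A$.

Next let $(a,b)\notin\mathcal P_0$ with $\min(k_a,k_b)=1$. Put $(y,z)=(b,a)$ if $k_b=1$, and $(y,z)=(a,b)$ otherwise. In both cases $k_y=1$ and $y$ moves $z$. In the first case $y$ does not detach $z$, and in the second $k_z\ge2$. By (6) and Lemma 3.8, each $y$ arises from at most one pair. By (8), (9), (5) and the Cauchy–Schwarz inequality, this class contributes at most
$$\sum_y8|\theta_y|\lambda(y)\le8\sqrt{2A\cdot6A}\le28A .$$

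Finally let $(a,b)\notin\mathcal P_0$ with $k_a,k_b\ge2$. If $(v,g)$ is the end of $b$ assigned to $a$, then (8) and Lemma 3.8 give
$$\delta_b(a)\delta_a(b)\le16|\theta_a|^2\le64|g|^2.$$
Distinct centres have disjoint sets of leaves, so by (7) this class contributes at most $64A$.

The sum in item 3 is thus at most $2(32+28+64)A=248A$. ∎

## 4. Probabilistic properties of the star weights

Let $S=\{0,\dots,N+1\}$, and let $(X_i,Y_i)_{i\in S}$ be independent copies of $(X,Y)$. Let $(U_i)_{i\in S}$ be i.i.d. uniform on $[0,1]$ and independent of these copies. Give $S$ the pseudometric $\rho(X_i,X_j)$, and order the pairs lexicographically by $(\rho(X_i,X_j),U_i+U_j)$. This order is almost surely strict. Set
$$I=\sigma^{N+1}(0),\qquad I'=\sigma^{0}(N+1),\qquad z_i=\phi(X_i,Y_i).$$
Both $I$ and $I'$ lie in $\{1,\dots,N\}$. Definition 1.1 reads $w_n=\mathbb P[I=n\mid\mathbf X]$, so that
$$\Phi=\mathbb E\big[z_I\mid(X_n,Y_n)_{1\le n\le N}\big].$$
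Given $\mathcal G$, the $\sigma$-field generated by $(X_n,Y_n,U_n)_{1\le n\le N}$, the couples $(I,z_0)$ and $(I',z_{N+1})$ are independent and have the same law. All the constructions commute with relabelling, so we may average over labels.

*Proof of Theorem 1.2, parts (i) to (iii).* Given $\mathbf X$, the couple $(X_0,X_I)$ is a coupling of $\mu$ and $\eta$. By Lemma 3.2 applied to $\{0,\dots,N\}$,
$$\mathbb E[\rho(X_0,X_I)^p]=\frac1{N+1}\,\mathbb E\Big[\sum_{i=0}^N\rho(X_i,X_{\sigma^{N+1}(i)})^p\Big]\le2^p\mathcal R_p(N).$$
This is (i).

Since $\sigma^{N+1}$ is a permutation, the same averaging gives $\mathbb E[z_I]=\mathbb E[z_0]$, first for $\phi\ge0$ and then for integrable $\phi$. This is (iii).

For (ii), Jensen's inequality and item 2 of Proposition 3.3 give
$$\mathbb E\Big[\sum_nw_n^2\Big]\le\mathbb E\Big[\sum_n\mathbb P[I=n\mid\mathcal G]^2\Big]=\mathbb P[I=I']\le\frac{6(N+2)}{(N+2)(N+1)}\le\frac6N.\qquad ∎$$

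*Proof of Theorem 1.2, parts (iv) and (v).* For (iv), take $\phi(x,y)=f(x)$. We may assume that $\|f\|_{\rm Lip}=1$ and that $\mathcal R_2(\lceil N/2\rceil)$ is finite.

A uniformly chosen subset of $\{1,\dots,N+1\}$ of size $\lceil N/2\rceil$ misses the nearest neighbour of $0$ with probability at least $1/2$. When it does, its distance to $0$ is at least $s(0)$. Hence
$$\mathbb E[A]=(N+2)\,\mathbb E[s(0)^2]\le2(N+2)\,\mathcal R_2(\lceil N/2\rceil).\tag{10}$$
Define
$$D(a)=z_{\sigma(a)}-z_a,\qquad D^b(a)=z_{\sigma^b(a)}-z_a,\qquad\Delta_b(a)=D^b(a)-D(a).$$
These variables are square integrable: by (10) and Lemma 3.2 in case (iv), and by boundedness in case (v). Jensen's inequality and conditional independence give
$$\mathrm{MSE}(\Phi)\le\mathbb E\big[\mathbb E[z_I-z_0\mid\mathcal G]^2\big]=\mathbb E[(z_I-z_0)(z_{I'}-z_{N+1})]=\frac{\mathbb E\big[\sum_{a\ne b}D^b(a)D^a(b)\big]}{(N+2)(N+1)}.\tag{11}$$

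Because $\sigma$ and $\sigma^b$ are permutations, $\sum_aD(a)=0$, and $\sum_{a:\,a\ne b}D^b(a)=0$ for each $b$. Expanding the products $\Delta_b(a)\Delta_a(b)$ then gives
$$\sum_{a\ne b}D^b(a)D^a(b)=\sum_aD(a)^2+\sum_{a\ne b}\Delta_b(a)\Delta_a(b).\tag{12}$$

In case (iv), $|\Delta_b(a)|\le\delta_b(a)$. By Lemma 3.2 and item 3 of Proposition 3.3, the right side of (12) is at most $4A+248A$. Together with (10) and (11), this proves (iv).

In case (v), each term on the right side of (12) is at most $\omega^2$, and $\Delta_b(a)\Delta_a(b)$ vanishes unless $a$ and $b$ move each other. By item 1 of Proposition 3.3, the total is at most $5(N+2)\omega^2$, and (11) proves (v). ∎

## 5. The subsampled weights

**5.1. The linear part of the estimator.** Let $\phi$ be square integrable, and write $Z_n=(X_n,Y_n)$. Then $\Phi^{(m)}$ is a $U$-statistic, whose symmetric kernel $h(Z_1,\dots,Z_m)$ is the star estimator on $m$ points. Jensen's inequality and Theorem 1.2(iii) give $\mathrm{Var}(h)\le\mathrm{Var}(\phi(X,Y))$.

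We recall Hoeffding's orthogonal decomposition (see [Hoe48] and [vdV98, Chapters 11–12]). If $\tau_j$ is the variance of the part of order $j$ of $h$, then $\mathrm{Var}(h)=\sum_{j\ge1}\tau_j$. The part of order $j$ of $\Phi^{(m)}$ has variance
$$\tau_j\binom mj\Big/\binom Nj\le\tau_j(m/N)^j.$$
Set $h_1(Z_1)=m(\mathbb E[h\mid Z_1]-\mathbb E[h])$, so that $\tau_1=\mathbb E[h_1^2]/m$. It follows that
$$\mathrm{Var}(\Phi^{(m)})\le\frac mN\mathrm{Var}(h),\tag{13}$$
and that
$$\Phi^{(m)}-\mathbb E[h]=\frac1N\sum_nh_1(Z_n)+\xi,\qquad\mathbb E[\xi^2]\le\frac{m^2}{N^2}\Big(\mathrm{Var}(h)-\frac{\mathbb E[h_1^2]}m\Big),\tag{14}$$
where $\xi$ is orthogonal to the sum.

Let $\sigma$ now be the star permutation of $\{0,\dots,m\}$, and put $Q_mf(x)=\mathbb E[f(X_{\sigma(1)})\mid X_1=x]$.

**Lemma 5.1.** *We have $h_1(x,y)=\phi(x,y)-Q_mM_\phi(x)$. Moreover, for every $f\in L^2(\mu)$, $Q_mf\to f$ in $L^2(\mu)$ as $m\to\infty$.*

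*Proof.* Condition the identity $\sum_{i=0}^m(z_{\sigma(i)}-z_i)=0$ on $Z_1$. By symmetry, each of the $m$ terms with $i\ne1$ has conditional mean $\mathbb E[h\mid Z_1]-\mathbb E[h]$. Hence $h_1(Z_1)=z_1-\mathbb E[z_{\sigma(1)}\mid Z_1]$. Since $\sigma(1)\neq1$ and $\sigma$ does not involve the $Y_i$, the last conditional mean is $Q_mM_\phi(X_1)$.

By Theorem 1.2(iii), $X_{\sigma(1)}$ has law $\mu$, so $Q_m$ is a contraction of $L^2(\mu)$. By density, it suffices to prove the convergence for bounded Lipschitz $f$. Such a function is $L$-Lipschitz for the metric $\rho\wedge1$, for some $L$, and this metric is compatible with the same order on pairs. Jensen's inequality and Lemma 3.2 give
$$\|f-Q_mf\|_{L^2(\mu)}^2\le4L^2\,\mathbb E\Big[1\wedge\min_{1\le n\le m}\rho(X_0,X_n)^2\Big].$$
The right side tends to $0$, because $X_0$ almost surely lies in the support of $\mu$. ∎

**5.2. Proof of Theorem 1.6.** Unbiasedness follows from Theorem 1.2(iii). The transport bound follows from Theorem 1.2(i) and the convexity of $\mathcal W_p(\cdot,\mu)^p$.

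To bound the weights, take $\phi(x,y)=y$, with $Y$ a uniform random sign independent of $X$. Then $h_1(x,y)=y$, and $\mathrm{Var}(h)\le6/m$ by Theorem 1.2(ii). So (14) gives
$$\mathbb E\Big[\sum_n(w_n^{(m)})^2\Big]=\mathrm{Var}(\Phi^{(m)})\le\frac1N+\frac{5m}{N^2}.$$

Now let $\phi$ be as in Corollary 1.3. Unbiasedness, applied to the function $V_\phi$, shows that
$$\mathbb E\Big[\sum_n(w_n^{(m)})^2V_\phi(X_n)\Big]=\frac{\mathbb E[V_\phi(X)]}N+\mathbb E\Big[\sum_n\Big(w_n^{(m)}-\frac1N\Big)^2V_\phi(X_n)\Big]\le\frac{\mathbb E[V_\phi(X)]}N+\frac{5m}{N^2}v_\phi .$$
This bounds the first term of (1). The second is bounded by (13) and Theorem 1.2(iv), both applied to $M_\phi$. This proves (4).

For general $\phi$, (14) and Lemma 5.1 give
$$\sqrt N\big(\Phi^{(m)}-\mathbb E[\phi(X,Y)]\big)=\frac1{\sqrt N}\sum_n\big(z_n-M_\phi(X_n)\big)+\frac1{\sqrt N}\sum_n(M_\phi-Q_mM_\phi)(X_n)+\sqrt N\,\xi .$$
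The terms of the second sum are centred, so this sum, with its normalization, tends to $0$ in $L^2$ by Lemma 5.1. Next, $N\,\mathbb E[\xi^2]\le m^2\mathrm{Var}(h)/N$. This is $O(m^2/N)$ in general, and $O(m/N)$ for bounded $\phi$ by Theorem 1.2(v). Finally, the first sum has centred i.i.d. terms of variance $\mathbb E[V_\phi(X)]$. Both limits follow. ∎

## 6. Optimality of the factor 2

*Proof of Theorem 1.5.* Put $\beta=(1-(c/2)^p)/3$. Choose $\ell\ge1$ such that $c^pe^{-\ell}\le\beta$, and let $N\ge(2\ell+1)/\beta$.

Let $E$ consist of a point $o$ and $N^2$ outer points. Each outer point is at distance $1$ from $o$ and at distance $2$ from the other outer points. Give $o$ the mass $\ell/N$, spread the remaining mass uniformly over the outer points, and let $f=\mathbf 1_{\{o\}}$.

The sample misses $o$ with probability at most $e^{-\ell}$, so $\mathcal R_p(N)\le1+2^pe^{-\ell}$. The outer points that are not sampled carry a mass of at least $1-(\ell+1)/N$. In any coupling of $\mu$ and $\eta$, at most $\eta(f)$ of this mass goes to $o$, and the rest travels a distance $2$. Therefore
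$$\mathcal W_p(\eta,\mu)^p\ge2^p\Big(1-\frac{\ell+1}N-\eta(f)\Big).$$
If (2) holds, we obtain
$$\mathbb E[\eta(f)]\ge1-\frac{\ell+1}N-(c/2)^p-c^pe^{-\ell}\ge2\beta-\frac{\ell+1}N\ge\beta+\mu(f).$$
By the Cauchy–Schwarz inequality,
$$\beta^2\le\mathbb E\Big[\sum_nw_nf(X_n)\Big]^2\le\mathbb E\Big[\sum_nf(X_n)\Big]\,\mathbb E\Big[\sum_nw_n^2\Big]=\ell\,\mathbb E\Big[\sum_nw_n^2\Big].$$
The theorem follows with $\kappa=\beta^2/\ell$. ∎

**Remark 6.1** (The Euclidean case). Take for $o$ the origin of $\mathbb R^{N^2}$, and for the outer points an orthonormal basis. The same proof gives both lower bounds for every $c<\sqrt2$. In particular, the Voronoi weights satisfy no bound of the form $\mathbb E[\sum_n w_n^2]=o(1)$ uniformly over Euclidean spaces.
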